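\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Gr}{Gr}
\title{How Fast Do Sketches Reach Gaussian Accuracy in Randomized SVD?
Sharp Rates from Principal Angles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
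\maketitle

\begin{abstract}
Yang recently showed that, for Haar right singular vectors, the mean
randomized SVD error of a sketch approaches the Gaussian mean uniformly over
spectra exactly when the mean sketch projector $M$ tends to zero in operator
norm. The optimal rate was left open. We determine it, at fixed target rank
and oversampling $p$. For $p\ge4$ and every sketch law, the discrepancy is
comparable to an explicit statistic of the principal angles between two
independent sketch spaces, up to an additive error smaller than any
prescribed power of $1/n$, where $n$ is the input dimension. To first order
this statistic is $\|M\|_F$. For $p=2$ and $p=3$, the sharp general bounds
are $\|M\|_F^{2/3}$ and $\|M\|_F\sqrt{\log(e+1/\|M\|_F)}$. For every
$p\ge2$, the discrepancy has exact order $n^{-1/2}$ for coordinate sampling,
$n^{-3/2}$ for subsampled randomized Hadamard and cosine transforms, and
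$n^{-q-1/2}$ for $q$ Hadamard passes. We also characterize the sketch laws
whose mean error equals the Gaussian mean on every input. They need not be
rotation invariant.

\medskip\noindent
\textbf{Keywords:} randomized SVD, mean error matching, principal angles,
spherical functions, zonal polynomials.
\end{abstract}

\section{Introduction}

Structured sketches and Gaussian sketches tend to give similar errors in the
randomized SVD \cite{hmt,ew}. Yang \cite{yang} explained this agreement for
inputs with uniformly random right singular vectors: it occurs precisely
when the sketch favors no direction. That criterion does not distinguish
coordinate sampling from the subsampled randomized Hadamard transform
(SRHT) or the signed discrete cosine transform (DCT), and it gives the same
bound for all three. Experiments do distinguish them. In
\cite[Table~1]{yang}, the variance of the mean error across inputs is
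estimated at $9.68\times10^{-6}$ for coordinate sampling, and is below
$0.04\times10^{-6}$ for the two transforms. Which property of a sketch sets
the size of the discrepancy?

\subsection{The mean error on a fixed input}

Let $k\ge1$, $p\ge2$ and $\ell\coloneqq k+p$. A sketch is a random
$\ell$-dimensional subspace $\cS\subseteq\R^n$. We write $P$ for its
orthogonal projector, and $\cS_G$, $P_G$ in the Gaussian case. For
$A=\Sigma V^T$, with $V\in O(n)$ and singular values
$\sigma_1\ge\dots\ge\sigma_n\ge0$, the relative error is
\[
 \cR_k(A,\cS)\coloneqq\frac{\|(I-P_{A\cS})A\|_F^2}{\tau_k^2},
 \qquad \tau_k^2\coloneqq\sum_{i>k}\sigma_i^2>0 .
\]
Following \cite{yang}, put
$F_\Sigma(V)\coloneqq\E_{\cS}\cR_k(\Sigma V^T,\cS)$ and
$g_\Sigma\coloneqq\E\cR_k(\Sigma,\cS_G)$. When $V$ is Haar distributed and
independent of $\cS$, we have $\E_VF_\Sigma(V)=g_\Sigma$. The discrepancies
of interest are
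\[
 D_n\coloneqq\sup_{\Sigma:\,\tau_k>0}\E_V|F_\Sigma(V)-g_\Sigma|,\qquad
 D_n^{(2)}\coloneqq\sup_{\Sigma:\,\tau_k>0}
 \big(\E_V|F_\Sigma(V)-g_\Sigma|^2\big)^{1/2}.
\]
Set $M\coloneqq\E P$ and $\rho_n\coloneqq\|M\|_{\op}$. Theorem~1.1 and
Eq.~(1.10) of \cite{yang} give
$\Var_VF_\Sigma\le2\rho_n\Var\cR_k(\Sigma,\cS_G)$ and, for large $n$,
\begin{equation}\label{eq:yang}
 c\,(\rho_n-\ell/n)^2\le D_n\le C_r\,\rho_n^{1-1/r}
 \qquad(1<r\le2,\ 2r<p+1).
\end{equation}
They also give $D_n^{(2)}\le C\sqrt{\rho_n}$ for $p\ge4$. The optimal rate
is stated there as an open question. Note that the lower bound in
\eqref{eq:yang} is zero for the three sketches above, since each has
$M=(\ell/n)I$.

\subsection{A geometric characterization of the rate}

Let $P'$ and $P_G'$ be independent copies of $P$ and $P_G$. The nonzero
eigenvalues of $PP'$ are squared cosines of the principal angles between two
draws of the sketch. We compare moments of these angles with their Gaussian
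values.

The zonal polynomials $\cC_\kappa$ are symmetric polynomials in the
eigenvalues of a matrix. They are indexed by partitions
$\kappa=(\kappa_1\ge\kappa_2\ge\cdots)$ and satisfy
$\sum_{|\kappa|=j}\cC_\kappa(X)=(\tr X)^j$. Let $\Lambda$ be the set of
nonempty partitions with at most $\ell$ parts and with $\kappa_3\le1$. Define
\begin{equation}\label{eq:delta}
 \delta_j^2\coloneqq\sum_{\kappa\in\Lambda,\ |\kappa|=j}
 \big[\E\cC_\kappa(PP')-\E\cC_\kappa(P_GP_G')\big],\qquad
 \Delta_t\coloneqq(\delta_1^2+\dots+\delta_t^2)^{1/2}.
\end{equation}
Each bracket is nonnegative (Section~\ref{sec:moments}). The condition
$\kappa_3\le1$ first matters at $\kappa=(2,2,2)$, so
\[
 \delta_j^2=\E(\tr PP')^j-\E(\tr P_GP_G')^j\quad(j\le5),
 \qquad \delta_1=\|M-(\ell/n)I\|_F .
\]
Small oversampling makes the error heavy tailed. To account for this, set
\[
 \omega_2(x)\coloneqq x^{2/3},\qquad
 \omega_3(x)\coloneqq x\sqrt{\log(e+1/x)},\qquad
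 \omega_p(x)\coloneqq x\quad(p\ge4).
\]
Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, never
depend on $n$, the spectrum, or the sketch law.

\begin{theorem}\label{thm:main}
Let $k\ge1$, $p\ge2$, $\ell=k+p$, and let $\cS$ be any random
$\ell$-dimensional subspace of $\R^n$, independent of the Haar basis $V$.
In \textup{(ii)--(iv)} assume $n>2\ell$.

\smallskip\noindent\textup{(i) Variance comparison.}
For every spectrum with $\tau_k>0$,
\begin{equation}\label{eq:main-var}
 \Var_VF_\Sigma(V)\le\min\Big\{2,\,1+\frac{3\ell}{n}\Big\}\,
 \frac{\|M\|_F^2}{\ell}\,\Var\cR_k(\Sigma,\cS_G).
\end{equation}

\noindent\textup{(ii) Two-sided $L^1$ bounds.}
For every integer $t\ge1$, with constants depending only on $k,p,t$,
\begin{equation}\label{eq:main}
 c\,\frac{\Delta_t^2}{\Delta_t+n^{-t/2}}\le D_n\le
 C\big[\Delta_t+\omega_p(\delta_t+n^{-t/2})\big].
\end{equation}

\noindent\textup{(iii) The rate in $L^1$ and $L^2$.}
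If $p\ge4$, then for every integer $t\ge1$,
\[
 D_n+n^{-t/2}\ \asymp\ D_n^{(2)}+n^{-t/2}\ \asymp\ \Delta_t+n^{-t/2}.
\]

\noindent\textup{(iv) Exact agreement.}
The identity $F_\Sigma(V)=g_\Sigma$ holds for every spectrum and every
$V\in O(n)$ if and only if $\delta_j=0$ for all $j\ge1$. Some laws other
than that of $\cS_G$ have this property.
\end{theorem}

\paragraph{Discussion.}
Since $\|M\|_F^2\le\ell\rho_n$, the factor in \eqref{eq:main-var} never
exceeds $2\rho_n$, and it can be of order $\rho_n^2$. Taking $t=1$ in (iii)
gives $D_n+n^{-1/2}\asymp\|M\|_F$. Larger $t$ resolves smaller
discrepancies, so for $p\ge4$ the principal angles determine every
polynomial rate. In terms of $\rho_n$ alone, the gap in \eqref{eq:yang}
closes as follows.

\begin{corollary}\label{cor:rho}
Let $p\ge2$ and $n>2\ell$. Then
$D_n\le C\omega_p(\|M\|_F)\le C'\omega_p(\sqrt{\rho_n})$, and
$D_n\ge c\rho_n$ whenever $\rho_n\ge2\ell/n$. Both bounds are attained:
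\begin{enumerate}
\item[\textup{(a)}] Every mixture of a fixed subspace and a Gaussian sketch
has $D_n\le C\rho_n$.
\item[\textup{(b)}] If $\cS$ is uniform on $m$ disjoint blocks of $\ell$
coordinates, where $m_0(k,p)\le m\le n/\ell$, then $\rho_n=1/m$,
$\|M\|_F^2=\ell/m$, and $D_n\asymp\omega_p(m^{-1/2})$.
\end{enumerate}
\end{corollary}

\subsection{Implications from Theorem~\ref{thm:main}}

\noindent\textbf{Each Hadamard pass gains a factor of $n$.}
Sampling uniformly after $q\ge0$ signed Hadamard passes gives
\[
 D_n\asymp n^{-q-1/2}\qquad(p\ge2),
\]
and one signed cosine pass gives $D_n\asymp n^{-3/2}$
(Corollaries~\ref{cor:hadamard} and~\ref{cor:dct}). The best bound that
\eqref{eq:yang} provides for any of these sketches is $O(n^{-1/2})$.

\medskip\noindent\textbf{Small oversampling penalizes fixed blocks.}
Choosing one of $n/\ell$ fixed blocks gives $D_n\asymp n^{-1/3}$ for $p=2$
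and $D_n\asymp\sqrt{(\log n)/n}$ for $p=3$. Choosing $\ell$ coordinates
freely gives $n^{-1/2}$ in both cases.

\subsection{Relation to previous results}

The closest work is \cite{yang}. We take from it the model, the use of
truncation for small $p$, and the use of spiked spectra for lower bounds.
It also records the identity $\E\tr PP'=\|M\|_F^2$. Its variance bound comes
from the Brascamp--Lieb inequality of Barthe et al.\ \cite{bclm}, whose
hypothesis involves only $\rho_n$. We diagonalize the variance instead.
Derezi\'nski et al.\ \cite{dllm} approximate the mean error of sub-Gaussian
sketches on fixed inputs under a stable-rank condition. Wang and Townsend
\cite{wt} use zonal polynomials to find the law of the largest principal
angle for the Gaussian range finder.

Harmonic analysis on the Grassmannian goes back to James and Constantine
\cite{jc} and Strichartz \cite{str}. The moments $\E(\tr PP')^j$ are the
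fusion frame potentials, whose minimizers are the cubatures studied by
Bachoc and Ehler \cite{be}. We bound spherical functions through a
Laplace-type integral, as Carlen, Carvalho, and Loss \cite{ccl} did on the
sphere. The restriction $\kappa_3\le1$ resembles the description of the
range of the cosine transform by Alesker and Bernstein \cite{ab}.

Rates faster than $n^{-1/2}$, including $n^{-3/2}$, are known in the central
limit theorem for sums with a random coefficient vector \cite{ks,bcg}. Those
results concern the distribution function of a single marginal. Alternating
random diagonal matrices with Fourier or Hadamard transforms is an
established way to build unitary designs \cite{nhkw,dcm}. Our treatment of
repeated passes uses the tensors attached to binary codes in the invariant
theory of the Clifford group \cite{nrs}.

Section~\ref{sec:prelim} collects the tools, Section~\ref{sec:proof} proves
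Theorem~\ref{thm:main} and Corollary~\ref{cor:rho},
Section~\ref{sec:apps} treats common sketches, and
Section~\ref{sec:disc} discusses the scope of the results.

\section{Geometry and preliminaries}\label{sec:prelim}

Assume $n>2\ell$ unless stated otherwise. Let $\mu$ be the law of $\cS$ and
$\nu$ the uniform law on the Grassmannian $\Gr(\ell,n)$. Norms $\|f\|_r$ of
functions are taken in $L^r(\nu)$.

\subsection{What the angle moments measure}\label{sec:moments}

We use the following facts about zonal polynomials; see
\cite[Section~4]{eg} and \cite[Chapter~7]{muir}. The span of the tensors
$X^{\otimes j}\in(\R^n)^{\otimes2j}$, with $X$ symmetric, is an orthogonal
sum of irreducible $GL(n)$-modules of highest weights $2\kappa$, where
$|\kappa|=j$. The projectors $\Pi_\kappa$ onto these modules satisfy
\[
 \langle\Pi_\kappa X^{\otimes j},Y^{\otimes j}\rangle=\cC_\kappa(XY).
\]
Taking $X=Y$ shows that $\cC_\kappa\ge0$ at nonnegative eigenvalues, so
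$0\le\cC_\kappa(PP')\le(\tr PP')^j$. The number
$\|\Pi_\kappa P^{\otimes j}\|^2=\cC_\kappa(I_\ell)$ is positive if $\kappa$
has at most $\ell$ parts, and zero otherwise. Finally, for small $X$,
\begin{equation}\label{eq:gen}
 \det(I-X)^{-s}=\sum_\kappa\frac{\cC_\kappa(X)}{|\kappa|!}
 \prod_{(r,i)\in\kappa}\Big(s+i-1-\frac{r-1}2\Big),
\end{equation}
where $(r,i)$ is the box in row $r$ and column $i$ of the diagram of $\kappa$.

Let $\Pi_0$ be the projector onto the $O(n)$-invariant tensors. It commutes
with $\Pi_\kappa$, and $\Pi_0P^{\otimes j}=\E P_G^{\otimes j}$. The bracket
in \eqref{eq:delta} is therefore
$\|\Pi_\kappa(I-\Pi_0)\E P^{\otimes j}\|^2$. Hence
\begin{equation}\label{eq:tensor}
 \delta_j^2\le\|(I-\Pi_0)\E P^{\otimes j}\|^2\le\|\E P^{\otimes j}\|^2
 =\E(\tr PP')^j,
\end{equation}
and the first inequality is an equality for $j\le5$.

A coordinate of a uniform unit vector in $\R^n$ has $2j$th moment
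$O(n^{-j})$. Since $\tr PP_G$ is a sum of $\ell^2$ squares of such
coordinates,
\begin{equation}\label{eq:haar}
 \E_G(\tr PP_G)^j\le Cn^{-j}.
\end{equation}
At $s=1/2$, \eqref{eq:gen} gives
$(2t-1)!!\,\cC_{(t)}(X)=\E(g^TXg)^t$ for a standard Gaussian vector $g$.
For $X\succeq0$ this is at least $(\tr X)^t$ by Jensen's inequality. As
$(t)\in\Lambda$, we obtain
\begin{equation}\label{eq:overlap}
 \E(\tr PP')^t\le C(\delta_t^2+n^{-t}).
\end{equation}

\subsection{Spherical functions for a shared rotation}

There is an orthogonal decomposition $L^2(\nu)=\bigoplus_\lambda\cH_\lambda$
over partitions with at most $\ell$ parts \cite{jc}; see also
\cite[Section~2]{eg} and \cite[Section~5.2]{be}. The complexification of
$\cH_\lambda$ is the irreducible $O(n)$-module of highest weight $2\lambda$.
The polynomials of degree at most $j$ in the entries of $P$ form
$\bigoplus_{|\lambda|\le j}\cH_\lambda$. Because $\tr P=\ell$, each of them
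is a linear function of $P^{\otimes j}$. Thus
$d_\lambda\coloneqq\dim\cH_\lambda\le n^{2|\lambda|}$. We write $f_\lambda$
for the component of $f$ in $\cH_\lambda$, and
$f_{\le t}\coloneqq\sum_{|\lambda|\le t}f_\lambda$.

The spherical function $\phi_\lambda(\cS,\cdot)$ is the unique element of
$\cH_\lambda$ that is invariant under the stabilizer of $\cS$ and equals one
at $\cS$. The reproducing kernel of $\cH_\lambda$ is
$d_\lambda\phi_\lambda$, so $\|\phi_\lambda(\cS,\cdot)\|_2^2=1/d_\lambda$.
For independent draws $\cS,\cS'$ from $\mu$, put
\[
 \eta_\lambda\coloneqq\E\phi_\lambda(\cS,\cS')\ge0 .
\]
This vanishes exactly when every function in $\cH_\lambda$ has
$\mu$-integral zero. For $f\in L^2(\nu)$, Schur orthogonality gives
\begin{align}
 \operatorname{Cov}_V\big(f(V^T\cS),f(V^T\cS')\big)
 &=\sum_{\lambda\ne\emptyset}\|f_\lambda\|_2^2\,\phi_\lambda(\cS,\cS'),
 \label{eq:cov}\\
 \Var_V\int f(V^T\cS)\,d\mu(\cS)
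 &=\sum_{\lambda\ne\emptyset}\|f_\lambda\|_2^2\,\eta_\lambda .\label{eq:var}
\end{align}

Littlewood's restriction rule \cite[Theorem~1.1]{htw} links the two
decompositions. If $\kappa$ has at most $n/2$ parts, the $O(n)$-module
$2\lambda$ occurs in the $GL(n)$-module $2\kappa$ with multiplicity
$\sum_\pi c^{2\kappa}_{2\lambda,2\pi}$. These Littlewood--Richardson
coefficients vanish unless $\lambda\subseteq\kappa$ as diagrams.
Restriction to the Grassmannian is $O(n)$-equivariant, so for symmetric $X$,
\begin{equation}\label{eq:branch}
 \big(P\mapsto\cC_\kappa(PX)\big)\in
 \bigoplus\nolimits_{\lambda\subseteq\kappa}\cH_\lambda .
\end{equation}

\begin{lemma}\label{lem:triangular}
If $\kappa$ has at most $\ell$ parts, then
$\cC_\kappa(PP')=\sum_{\lambda\subseteq\kappa}b_{\kappa\lambda}
\phi_\lambda(\cS,\cS')$, where $0\le b_{\kappa\lambda}\le\ell^{|\kappa|}$
and $b_{\kappa\kappa}\ge c_{\kappa,\ell}>0$. Consequently,
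\begin{equation}\label{eq:low}
 \Delta_t^2\asymp\sum_{\lambda\in\Lambda,\ |\lambda|\le t}\eta_\lambda .
\end{equation}
\end{lemma}

\begin{proof}
The expansion follows from \eqref{eq:branch} and invariance. Let
$j=|\kappa|$. Integrating against $f(\cS)f(\cS')$ for a unit
$f\in\cH_\lambda$ gives
\[
 b_{\kappa\lambda}=d_\lambda
 \Big\|\Pi_\kappa\int fP^{\otimes j}\,d\nu\Big\|^2\ge0 .
\]
If $\lambda=\kappa$, the integral is nonzero because $f$ is linear in
$P^{\otimes j}$. By \eqref{eq:branch} it is annihilated by every other
$\Pi_{\kappa'}$ with $|\kappa'|=j$. So $b_{\kappa\kappa}>0$ for each $n$.
Taking $P'=P$ gives
$\sum_\lambda b_{\kappa\lambda}=\cC_\kappa(I_\ell)\le\ell^j$. For
$\lambda\subsetneq\kappa$, \eqref{eq:haar} gives
\[
 b_{\kappa\lambda}\le\sqrt{d_\lambda}\,\|\cC_\kappa(P\,\cdot)\|_2
 \le Cn^{|\lambda|-j}\le C/n .
\]
Hence $b_{\kappa\kappa}\to\cC_\kappa(I_\ell)>0$, which makes the lower bound
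uniform in $n$. The bracket in \eqref{eq:delta} equals
$\sum_{\emptyset\ne\lambda\subseteq\kappa}b_{\kappa\lambda}\eta_\lambda$,
and every such $\lambda$ lies in $\Lambda$. This proves \eqref{eq:low}.
\end{proof}

\subsection{The harmonics present in the error}

For $K=A^TA$, write $r_K(\cS)\coloneqq\|(I-P_{A\cS})A\|_F^2$. Let $Q$ and
$Q_\perp$ be orthonormal basis matrices for $\cS$ and $\cS^\perp$. Then
$r_K(\cS)=\min_W\tr[(I-QW)^TK(I-QW)]$, so
$r_{K+\varepsilon I}\downarrow r_K$ as $\varepsilon\downarrow0$. By bounded
convergence we may therefore assume $K\succ0$ in all upper bounds and
identities. In that case the Schur complement formula gives
\begin{equation}\label{eq:res}
 r_K(\cS)=\tr K-\tr\big[(Q^TKQ)^{-1}Q^TK^2Q\big]
 =\tr(Q_\perp^TK^{-1}Q_\perp)^{-1}.
\end{equation}
Also $\cR_k(\Sigma V^T,\cS)=\cR_k(\Sigma,V^T\cS)$, so \eqref{eq:var} applies
to $F_\Sigma$.

Suppose $K=I+\Gamma P_{\cV}$ with $\dim\cV=d\le\ell$, and let
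$y_1,\dots,y_d$ be the squared cosines of the principal angles between $\cV$
and $\cS$. Diagonalizing $Q^TP_{\cV}Q$ in \eqref{eq:res} yields
\begin{equation}\label{eq:spike}
 r_K(\cS)=n-\ell-d+\sum_{i=1}^d\frac{1+\Gamma}{1+\Gamma y_i}.
\end{equation}

\begin{lemma}\label{lem:support}
For every $K\succeq0$, $(r_K)_\lambda=0$ unless
$\lambda\in\Lambda\cup\{\emptyset\}$.
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:gen} at $s=0$ gives
\begin{equation}\label{eq:power}
 \tr(X^j)=\sum_{|\kappa|=j}\alpha_\kappa\cC_\kappa(X),\qquad
 \alpha_\kappa=\frac1{(j-1)!}\prod_{(r,i)\in\kappa\setminus\{(1,1)\}}
 \Big(i-1-\frac{r-1}2\Big).
\end{equation}
The zero factors come from the boxes $(3,2),(5,3),\dots$. Thus
$\alpha_\kappa\ne0$ if and only if $\kappa_3\le1$. Let $\mathcal W$ be the
closed span of the $\cH_\lambda$ with $\lambda\in\Lambda\cup\{\emptyset\}$.
By \eqref{eq:branch} and \eqref{eq:power}, $\mathcal W$ contains
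$P\mapsto\tr[(PX)^j]$ for every symmetric $X$.

Any $K\succ0$ can be written as $b(I-X)$ with $b>0$ and $\|X\|_{\op}<1$.
Then
\[
 \log\det(Q^TKQ)=\ell\log b-\sum_{j\ge1}\frac{\tr[(PX)^j]}{j}
\]
converges uniformly, so this function lies in $\mathcal W$. Replace $K$ by
$K+sK^2$ and differentiate at $s=0$. The difference quotients converge
uniformly to $\tr[(Q^TKQ)^{-1}Q^TK^2Q]$, and \eqref{eq:res} gives
$r_K\in\mathcal W$.
\end{proof}

\subsection{Two Gaussian estimates}

Let $\Omega$ be an $n\times\ell$ matrix with rows $z_i$. Let $W$ be the Gram
matrix of its first $k$ rows, assumed invertible. The structural bound
\cite[Theorem~9.1]{hmt} implies
\begin{equation}\label{eq:hmt}
 \cR_k(\Sigma,\range\Omega)\le1+\xi\tr W^{-1},\qquad
 \xi\coloneqq\sum_{i>k}\frac{\sigma_i^2}{\tau_k^2}\|z_i\|^2 .
\end{equation}
If $\Omega$ is Gaussian, then $\xi$ is independent of $W$. It is a convex
combination of $\chi^2_\ell$ variables, so its moments are bounded uniformly
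in $\Sigma$. Each $1/(W^{-1})_{ii}$ has law $\chi^2_{p+1}$. With
$\gamma\coloneqq(p+1)/2$, it follows that
\begin{equation}\label{eq:tail}
 \Pr\{\tr W^{-1}>x\}\asymp x^{-\gamma}\ \ (x\ge1),\qquad
 \Pr\{\cR_k(\Sigma,\cS_G)>x\}\le Cx^{-\gamma}\ \ (x>0).
\end{equation}
The second bound is the endpoint form of \cite[Lemma~3.2]{yang}. Since
$\gamma\ge3/2$, it gives $\|\cR_k(\Sigma,\cdot)\|_{4/3}\le C$.

Next, let $h$ be a polynomial of degree at most $t$ in $P$, and let $G$ be an
$n\times\ell$ standard Gaussian matrix with range $\cS_G$. Then
$\det(G^TG)^t\,h(P_G)$ is a polynomial of degree at most $2\ell t$ in $G$.
By Gaussian hypercontractivity \cite[Chapter~5]{janson}, its $L^4$ norm is
at most $3^{\ell t}$ times its $L^2$ norm. The two factors are independent,
so $\|h\|_4\le3^{\ell t}\|h\|_2$. Duality and H\"older's inequality now give
\begin{equation}\label{eq:hyper}
 \|f_{\le t}\|_2\le3^{\ell t}\|f\|_{4/3}
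 \le3^{\ell t}\|f\|_1^{1/2}\|f\|_2^{1/2}.
\end{equation}

\section{Proof of the rate characterization}\label{sec:proof}

We first bound the spherical functions uniformly in their degree, which
gives (i). A truncation that preserves Lemma~\ref{lem:support} then gives
the upper bounds, and a spectrum with $\ell$ spikes gives the lower bound.

\subsection{Variance comparison}

\begin{lemma}\label{lem:spherical}
Let $\cS,\cS'\in\Gr(\ell,n)$ have projectors $P,P'$. Put
$N\coloneqq n-\ell$, $\bar y\coloneqq\tr(PP')/\ell$, and
$\beta\coloneqq\frac\ell N\min\{1,\frac{2\ell+1}{N+2}\}$. Then
\begin{align}
 |\phi_\lambda(\cS,\cS')|&\le C_{\ell,t}\big[(\tr PP')^t+n^{-t}\big]
 &&(|\lambda|\ge t),\label{eq:sph-a}\\
 \phi_\lambda(\cS,\cS')&\le\bar y+\beta(1-\bar y)
 &&(\lambda\ne\emptyset).\label{eq:sph-b}
\end{align}
\end{lemma}

\begin{proof}
Let $X$ and $Y$ be independent uniform orthonormal $\ell$-frames in $\cS$
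and $\cS^\perp$. Put $Z=X+\mathrm iY$, so that $Z^TZ=0$ and $Z^*Z=2I$. Let
$B\coloneqq Z^TP'Z$, with leading $r\times r$ block $B_r$, and define
\begin{equation}\label{eq:psi}
 \psi_\lambda(P')\coloneqq\prod_{r=1}^\ell
 (\det B_r)^{\lambda_r-\lambda_{r+1}} .
\end{equation}
This is the classical highest weight vector; cf.\ \cite{str}. Indeed, a
complex rotation that preserves the isotropic flag spanned by the columns of
$Z$ sends $Z$ to $ZT$ with $T$ upper triangular. This multiplies $\det B_r$
by $(T_{11}\cdots T_{rr})^2$. So $\psi_\lambda$ has highest weight
$2\lambda$ and lies in the complexification of $\cH_\lambda$. It equals one
at $P'=P$, and averaging over $X,Y$ makes it invariant under the stabilizer
of $\cS$. Therefore
\[
 \phi_\lambda(\cS,\cS')=\E_{X,Y}\,\psi_\lambda(P').
\]

Since $B=\frac12Z^T(2P'-I)Z$, we have $\|B\|_{\op}\le1$. For
$|\lambda|\ge t$ this gives
\[
 |\psi_\lambda|\le\|B\|_{\op}^t\le\|P'Z\|_F^{2t}
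 =\big(\tr PP'+\|P'Y\|_F^2\big)^t .
\]
As in \eqref{eq:haar}, $\E\|P'Y\|_F^{2t}\le CN^{-t}$, which proves
\eqref{eq:sph-a}.

For $\lambda=(1)$ we have $\phi_\lambda=\E B_{11}=\bar y-\ell(1-\bar y)/N$,
so \eqref{eq:sph-b} holds. Let $|\lambda|\ge2$. If $\lambda$ has one part,
then $|\psi_\lambda|\le\|Be_1\|^2$. If it has $r\ge2$ parts, Hadamard's
inequality gives $|\psi_\lambda|\le|\det B_r|\le\|Be_1\|\|Be_2\|$. The
column norms of $B$ are identically distributed, so in both cases
$|\phi_\lambda|\le\E\|B\|_F^2/\ell$.

It remains to estimate
\[
 \|B\|_F^2=\|X^TP'X-Y^TP'Y\|_F^2+\|X^TP'Y+Y^TP'X\|_F^2 .
\]
Let $y_1,\dots,y_\ell$ be the eigenvalues of $X^TP'X$. The columns of $Y$
satisfy $\E Y_iY_j^T=\mathbf 1_{i=j}(I-P)/N$, and
$\|X^TP'(I-P)\|_F^2=\sum_iy_i(1-y_i)$. Expanding the squares gives
\begin{equation}\label{eq:B}
\begin{aligned}
 \E\|B\|_F^2={}&\sum_iy_i^2-\frac2N\sum_iy_i\sum_i(1-y_i)\\
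 &+\frac{2(\ell+1)}N\sum_iy_i(1-y_i)+\E\|Y^TP'Y\|_F^2 .
\end{aligned}
\end{equation}
By Cauchy--Schwarz, $\sum_iy_i\sum_i(1-y_i)\ge\ell\sum_iy_i(1-y_i)$. Since
$N\ge2$, the first three terms sum to at most $\sum_iy_i$.

For the last term, work in $\cS^\perp\cong\R^N$. Put $U=YY^T$, and let $E$
be the compression of $P'$ to $\cS^\perp$. Then $\tr E=\ell(1-\bar y)$ and
$0\preceq E\preceq P_1$ for a projector $P_1$ of rank $\ell$. By invariance,
$\E P_1UP_1UP_1=\beta_0P_1$ with $\beta_0=\sum_{i\le\ell}\E U_{1i}^2$. Hence
\[
 \E\|Y^TP'Y\|_F^2=\E\tr(EUEU)\le\E\tr(EUP_1U)=\beta_0\,\ell(1-\bar y).
\]
The identity $\sum_{i\le N}U_{1i}^2=U_{11}$ gives $\beta_0\le\ell/N$.
Together with the beta law of $U_{11}$, it also gives
\[
 \E U_{11}^2=\frac{\ell(\ell+2)}{N(N+2)},\qquad
 \E U_{12}^2=\frac{\ell(N-\ell)}{(N-1)N(N+2)}\le\frac{\ell}{N(N+2)} .
\]
So $\beta_0\le\beta$, and \eqref{eq:B} yields \eqref{eq:sph-b}.
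\end{proof}

To prove (i), let $s\coloneqq\|M\|_F^2/\ell=\E\bar y$, and note that
$s\ge\ell/n$. If $n\le2\ell$, the factor in \eqref{eq:main-var} is
$2s\ge1$, and Jensen's inequality suffices. Otherwise $1-s\le N/n$, and
\eqref{eq:sph-b} gives, for $\lambda\ne\emptyset$,
\[
 \eta_\lambda\le s+\frac\ell n\min\Big\{1,\frac{2\ell+1}{N+2}\Big\}
 \le s\Big(1+\min\Big\{1,\frac{3\ell}n\Big\}\Big).
\]
The last step uses $(2\ell+1)n\le3\ell(N+2)$ for $n\ge3\ell$. Now
\eqref{eq:var} proves (i).

\subsection{A truncation that is again a residual}\label{sec:upper}

Combining \eqref{eq:sph-a} with \eqref{eq:overlap} gives
\begin{equation}\label{eq:high}
 \sup_{|\lambda|\ge t}\eta_\lambda\le C\epsilon^2,\qquad
 \epsilon\coloneqq\delta_t+n^{-t/2}\le C .
\end{equation}
Cutting the error off at a fixed level could create harmonics outside
$\Lambda$, which $\Delta_t$ does not control. We truncate the spectrum
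instead.

Normalize $\tau_k=1$, and put $K=\Sigma^2$ and
$R=r_K=\cR_k(\Sigma,\cdot)$. For $a\ge1$, let
\[
 K_a\coloneqq(K^{-1}+a^{-1}I)^{-1},\qquad f\coloneqq r_{K_a}.
\]
With $E=(Q_\perp^TK^{-1}Q_\perp)^{-1}$, \eqref{eq:res} gives $R=\tr E$ and
$f=\tr[E(I+E/a)^{-1}]$. Also $f\le\tr K_a\le ka+1$. Therefore
\[
 0\le f\le\min\{R,ka+1\},\qquad 0\le R-f\le\min\{R,R^2/a\}.
\]
Integrating the tail bound \eqref{eq:tail} yields
\begin{equation}\label{eq:trunc}
 \|R-f\|_1\le Ca^{-1/2},\qquad
 \|f\|_2^2\le C\cdot
 \begin{cases}a^{1/2},&p=2,\\ \log(e+a),&p=3,\\ 1,&p\ge4.\end{cases}
\end{equation}
Moreover, $\|f_{\le t}\|_2\le C\|R\|_{4/3}\le C$ by \eqref{eq:hyper}. By
Lemma~\ref{lem:support}, only $\lambda\in\Lambda$ contribute to
\eqref{eq:var}. We use \eqref{eq:low} for $|\lambda|\le t$ and
\eqref{eq:high} for the rest, obtaining
\begin{equation}\label{eq:varf}
 \Var_V\int f(V^T\cS)\,d\mu(\cS)\le C\big(\Delta_t^2+\epsilon^2\|f\|_2^2\big).
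\end{equation}
Since $V^T\cS$ has law $\nu$, it follows that
\[
 \E_V|F_\Sigma(V)-g_\Sigma|\le C\big(\Delta_t+\epsilon\|f\|_2\big)
 +2\|R-f\|_1 .
\]
Choose $a=1+\epsilon^{-4/3}$ if $p=2$, and $a=1+\epsilon^{-2}$ if $p\ge3$.
This proves the upper bound in \eqref{eq:main}. For $p\ge4$, letting
$a\to\infty$ in \eqref{eq:varf} also gives
\begin{equation}\label{eq:L2}
 D_n^{(2)}\le C(\Delta_t+n^{-t/2}).
\end{equation}

\subsection{Weak spikes detect every relevant harmonic}

Take $\ell$ squared singular values equal to $1+an$ and the others equal to
one, where $a\in(0,1)$ will be small. Then $A^TA=I+anP_{\cV}$, where $\cV$
has law $\nu$, and $\tau_k^2=n-k+pan$. Let $y_i$ be the squared cosines of
the angles between $\cV$ and $\cS$, and put
\[
 h(\cV,\cS)\coloneqq\sum_{i=1}^\ell\frac1{1+any_i},\qquad
 u(\cV)\coloneqq\int h(\cV,\cS)\,d(\mu-\nu)(\cS).
\]
By \eqref{eq:spike}, $F_\Sigma(V)-g_\Sigma=(1+an)\,u(\cV)/\tau_k^2$. Hence
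\begin{equation}\label{eq:Du}
 D_n\ge\frac{a}{1+pa}\,\|u\|_1 .
\end{equation}
The kernel $h$ is invariant, so it has an $L^2$ expansion
$h=\sum_\lambda\hat h_\lambda\phi_\lambda$. Put
$w_\lambda\coloneqq\hat h_\lambda^2/d_\lambda$, the squared norm of the
$\lambda$-component of $h(\cV,\cdot)$. The reproducing property gives
$\|u_\lambda\|_2^2=w_\lambda\eta_\lambda$ for $\lambda\ne\emptyset$, and
$u_\emptyset=0$. We have $\sum_\lambda w_\lambda\le\ell^2$, and
$w_\lambda=0$ outside $\Lambda\cup\{\emptyset\}$ by Lemma~\ref{lem:support}.
So \eqref{eq:low} and \eqref{eq:high} give
\begin{equation}\label{eq:u2}
 \|u\|_2\le C(\Delta_t+n^{-t/2}).
\end{equation}

Fix $\lambda\in\Lambda$ with $j=|\lambda|\le t$. The finite geometric series
gives
\[
 \Big|h-\sum_{r=0}^j(-an)^r\sum_iy_i^r\Big|\le(an\tr P_{\cV}P)^{j+1}.
\]
By \eqref{eq:haar}, the right side has $L^2$ norm at most $Ca^{j+1}$. The
terms with $r<j$ have degree less than $j$, so they have no
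$\lambda$-component. By \eqref{eq:power} and Lemma~\ref{lem:triangular}, the
$\lambda$-component of the term $r=j$ is
$(-an)^j\alpha_\lambda b_{\lambda\lambda}\phi_\lambda$. Since
$d_\lambda\le n^{2j}$,
\[
 \sqrt{w_\lambda}\ge|\alpha_\lambda|\,b_{\lambda\lambda}\,a^j-Ca^{j+1}.
\]
Here $\alpha_\lambda\ne0$ and $b_{\lambda\lambda}\ge c$. We can therefore
fix $a=a(\ell,t)$ so that $w_\lambda\ge c$ for all $\lambda\in\Lambda$ with
$|\lambda|\le t$. By \eqref{eq:low}, \eqref{eq:hyper} and \eqref{eq:u2},
\[
 c\Delta_t^2\le\|u_{\le t}\|_2^2\le9^{\ell t}\|u\|_1\|u\|_2
 \le C\|u\|_1(\Delta_t+n^{-t/2}).
\]
With \eqref{eq:Du}, this completes the proof of (ii). In particular,
$D_n\ge c(\Delta_t-n^{-t/2})$. Part (iii) follows from this bound,
\eqref{eq:L2}, and $D_n\le D_n^{(2)}$.

\subsection{Exact agreement}

If $F_\Sigma\equiv g_\Sigma$ for all $\Sigma$, then $D_n=0$, and
\eqref{eq:main} gives $\Delta_t=0$ for every $t$. Conversely, if all
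$\delta_j$ vanish, then $\eta_\lambda=0$ on $\Lambda$ by \eqref{eq:low}.
Lemma~\ref{lem:support} and \eqref{eq:var} give $\Var_VF_\Sigma=0$. For
invertible $\Sigma$, the function $F_\Sigma$ is continuous, so it equals
$g_\Sigma$ everywhere. Singular $\Sigma$ follow by approximation.

Finally, $\ell\ge3$, so we may fix $Z$ in \eqref{eq:psi} and set
\[
 d\mu\coloneqq\big(1+\operatorname{Re}\psi_{(2,2,2)}\big)\,d\nu .
\]
The function $\operatorname{Re}\psi_{(2,2,2)}$ is a nonzero element of
$\cH_{(2,2,2)}$ of absolute value at most one. Thus $\mu$ is a probability
measure different from $\nu$. By orthogonality, $\eta_\lambda=0$ for all
$\lambda\in\Lambda$, so all $\delta_j$ vanish. This completes the proof of
Theorem~\ref{thm:main}.\qed

\subsection{Proof of Corollary~\ref{cor:rho}}

The upper bound is \eqref{eq:main} with $t=1$, since
$\delta_1^2+\ell^2/n=\|M\|_F^2\le\ell\rho_n$. If $\rho_n\ge2\ell/n$, then
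$\Delta_2\ge\delta_1\ge\rho_n/2\ge1/n$, and $t=2$ gives $D_n\ge c\rho_n$.

(a) Suppose the sketch is a fixed space $\cS_0$ with probability $\theta$,
and Gaussian otherwise. Then $\rho_n\ge\theta$ and
\begin{equation}\label{eq:mixture}
 F_\Sigma(V)-g_\Sigma=\theta\big(\cR_k(\Sigma,V^T\cS_0)-g_\Sigma\big).
\end{equation}
Hence $D_n\le2\theta\sup_\Sigma g_\Sigma\le C\rho_n$.

(b) Only the lower bound remains. We have $\delta_2^2=\ell^2/m-O(n^{-2})$,
so \eqref{eq:main} with $t=2$ settles the case $p\ge4$. Let $p\in\{2,3\}$.
Write $P_1,\dots,P_m$ for the block projectors and $V_k$ for the first $k$
columns of $V$, and put
$\Phi\coloneqq m^{-1}\sum_b(V_k^TP_bV_k)^{-1}$.

We may take $V_k=GT^{-1/2}$, where $G$ is an $n\times k$ Gaussian matrix and
$T=G^TG$ is independent of $V_k$. The variables
$\zeta_b\coloneqq\tr(G^TP_bG)^{-1}$ are independent copies of the variable
$\tr W^{-1}$ in \eqref{eq:tail}. Their average is
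$\bar\zeta=\tr(T^{-1}\Phi)$. Thus $\E\tr\Phi=(n-k-1)\E\zeta_1\le Cn$, and for
large $n$,
\[
 \E\big|\bar\zeta-n^{-1}\tr\Phi\big|
 \le n^{-1}\,\E\|nT^{-1}-I\|_{\op}\,\E\tr\Phi\le Cn^{-1/2}.
\]
Now take $d=k$ and let $\Gamma\to\infty$ in \eqref{eq:spike}. By monotone
convergence,
\begin{equation}\label{eq:iid}
 D_n\ge\frac{\E|\tr\Phi-\E\tr\Phi|}{n-k}
 \ge\E|\bar\zeta-\E\bar\zeta|-Cn^{-1/2}.
\end{equation}

Put $L=m^{2/\gamma}$ and $U=\sum_b\min\{(\zeta_b-\E\zeta_b)^2,L\}$. For
large $m$, \eqref{eq:tail} gives
\[
 \E U\ge cm\int_1^Lx^{-\gamma/2}\,dx\ge c'm^2\omega_p(m^{-1/2})^2\ge c''L .
\]
So $\Var U\le L\,\E U\le C(\E U)^2$. The Marcinkiewicz--Zygmund and
Paley--Zygmund inequalities then give
\[
 \E|\bar\zeta-\E\bar\zeta|\ge\frac cm\E\sqrt U\ge\frac{c'}m\sqrt{\E U}
 \ge c''\omega_p(m^{-1/2}).
\]
For $m\ge m_0$ this dominates the error term in \eqref{eq:iid}, because
$n\ge m$ and $\omega_p(x)/x\to\infty$ as $x\to0$.\qed

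\section{Exact rates for common sketches}\label{sec:apps}

In this section $\cS$ is spanned by $\ell$ rows of an orthogonal matrix $O$.
The row set $J$ is a uniform $\ell$-subset, independent of $O$. The matrices
$\Xi_1,\Xi_2,\dots$ are independent diagonal matrices of uniform signs. All
statements are for sufficiently large $n$.

\subsection{Coordinate sampling and Hadamard passes}

\begin{corollary}\label{cor:hadamard}
Fix $k\ge1$, $p\ge2$ and $q\ge0$. Let $O=H\Xi_1\cdots H\Xi_q$, where $H$ is
the normalized Walsh--Hadamard matrix and $n$ is a power of two. For $q=0$,
let $O=I$ with $n$ arbitrary. Then $D_n\asymp n^{-q-1/2}$.
\end{corollary}

\begin{proof}
Fix $j$, and let $T_q\coloneqq\E P^{\otimes j}$ after $q$ passes. Then
$T_q=\Psi^qT_0$, where $\Psi\coloneqq\Pi_\pm H^{\otimes2j}$ and
$\Pi_\pm\coloneqq\E\Xi_1^{\otimes2j}$. The projector $\Pi_\pm$ keeps the
entries whose index tuple is \emph{even}, meaning that it splits into equal
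pairs, and sets the others to zero. Both $\Pi_\pm$ and $H^{\otimes2j}$
commute with $\Pi_0$. Also
\begin{equation}\label{eq:T0}
 \|T_0\|^2=\E|J\cap J'|^j\asymp1/n ,
\end{equation}
where $J'$ is an independent copy of $J$.

\emph{Step 1: $\delta_j\le Cn^{-q-1/2}$ for each $j$.}
For $q=0$ this follows from \eqref{eq:tensor} and \eqref{eq:T0}. Otherwise
identify the indices with $\mathbb F_2^{\,b}$, where $n=2^b$. For a linear
code $L\subseteq\mathbb F_2^{2j}$, consider the index tuples all of whose
$b$ bit slices lie in $L$. Let $u_L$ be their indicator, normalized to unit
length. Counting and Poisson summation give
\[
 \langle u_L,u_{L'}\rangle=n^{\dim(L\cap L')-(\dim L+\dim L')/2},\qquad
 H^{\otimes2j}u_L=u_{L^\perp}.
\]
The number of codes depends only on $j$, and the Gram matrix of the $u_L$ is
$I+O(n^{-1/2})$.

A pairing of the $2j$ positions defines a \emph{pairing code} of dimension
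$j$, consisting of the words that are constant on each pair. By the first
fundamental theorem of invariant theory for $O(n)$, the corresponding
tensors span the range of $\Pi_0$. Hence $\|\Pi_0u_L\|=O(n^{-1/2})$ for all
other codes. Let $\mathcal L$ be the set of proper subcodes of pairing
codes, and let $\mathcal U$ be the span of
$\tilde u_L\coloneqq(I-\Pi_0)u_L$ over $L\in\mathcal L$. These vectors also
have Gram matrix $I+O(n^{-1/2})$.

The even tuples form the union of the supports of the pairing tensors. By
inclusion--exclusion, $\Pi_\pm u_{L^\perp}$ is a combination of tensors of
subcodes of pairing codes. Thus $\Psi\mathcal U\subseteq\mathcal U$. For
$L,L'\in\mathcal L$ we have $\dim L'\le j-1$ and $\dim L^\perp\ge j+1$, so
\[
 \langle\tilde u_{L'},\Psi\tilde u_L\rangle
 =\langle u_{L'},u_{L^\perp}\rangle
 -\langle\Pi_0u_{L'},\Pi_0u_{L^\perp}\rangle=O(1/n).
\]
Hence $\Psi$ has norm $O(1/n)$ on $\mathcal U$.

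The tensor $T_0$ is invariant under signed permutations. It is therefore a
combination of tensors $u_L$, where $L$ consists of the words constant on
the blocks of a partition into sets of even size. So
$(I-\Pi_0)T_0\in\mathcal U$. Now \eqref{eq:tensor} and \eqref{eq:T0} prove
the claim.

\emph{Step 2: $\delta_2\asymp n^{-q-1/2}$.}
Let $j=2$ and $w=\sum_ie_i^{\otimes4}$. The only partition of four positions
into even sets that is not a pairing is the single block. By \eqref{eq:T0},
\eqref{eq:haar} and $\|(I-\Pi_0)w\|\asymp\sqrt n$,
\begin{equation}\label{eq:w}
 (I-\Pi_0)T_0=c_n(I-\Pi_0)w,\qquad |c_n|\asymp1/n .
\end{equation}
Let $v$ be the sum of the indicators of the three pairings. The indicator of
the even tuples is $v-2w$, and $H^{\otimes4}w$ equals $1/n$ on these tuples.
So $\Psi w=(v-2w)/n$, and $(I-\Pi_0)w$ is an eigenvector of $\Psi$ with
eigenvalue $-2/n$. The equality case of \eqref{eq:tensor} proves the claim.

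\emph{Step 3: applying the theorem.}
Take $t=3q+2$. Steps 1 and 2 give $\Delta_t\asymp n^{-q-1/2}\ge n^{-t/2}$,
so \eqref{eq:main} gives $D_n\ge cn^{-q-1/2}$. After one pass, conditionally
on $J$ and $J'$, an inner product of rows from two independent draws is a
Rademacher sum of variance $1/n$. For $q\ge1$ and $j=t$, Khintchine's
inequality therefore gives $\delta_t\le\|T_q\|\le\|T_1\|\le Cn^{-t/2}$. As
$\omega_p(n^{-t/2})\le Cn^{-t/3}$, the upper bound follows for $q\ge1$.

\emph{Step 4: the upper bound for $q=0$.}
Take the truncation $f$ of Section~\ref{sec:upper} with $a=n$. By
\eqref{eq:trunc}, $\|R-f\|_1\le Cn^{-1/2}$ and $\|f\|_2^2\le Cn^{1/2}$. It
suffices to show that the covariance \eqref{eq:cov} has mean at most $C/n$
over $J,J'$.

If $J\cap J'=\emptyset$, then \eqref{eq:sph-a} with $t=1,2$ and
\eqref{eq:hyper} bound the covariance by $C(n^{-1}+n^{-2}n^{1/2})$. The event
$|J\cap J'|\ge2$ has probability $O(n^{-2})$ and contributes $O(n^{-3/2})$.
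The event $|J\cap J'|=1$ has probability $O(1/n)$. On this event we show
that $\E_V[R(V^T\cS)R(V^T\cS')]\le C$, which is enough since $0\le f\le R$.

Apply \eqref{eq:hmt} to the columns $J$ and $J'$ of $\sqrt n\,V^T$, with
Gram matrices $W$ and $W'$. All moments of the two factors $\xi$ are
bounded. By H\"older's inequality, it suffices to bound
\begin{equation}\label{eq:pair}
 \E\big[(1+\tr W^{-1})(1+\tr W'^{-1})\big]^{11/10}.
\end{equation}
This involves only a $k\times(2\ell-1)$ submatrix $X$ of $\sqrt n\,V^T$. Its
density is proportional to $\det(I-XX^T/n)^{(n-k-2\ell)/2}$ on
$XX^T\prec nI$ \cite[Chapter~7]{eaton}. For large $n$ the density is at most
$Ce^{-\|X\|_F^2/4}$, so after rescaling we may take $X$ standard Gaussian.

Given the shared column $x$, the matrices $W$ and $W'$ are independent.
Rotate so that $x=\|x\|e_1$. Among the other $\ell-1$ columns entering $W$,
let $z^T$ be the first row and $B$ the remaining $k-1$ rows. Block inversion
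gives
\[
 \tr W^{-1}=\tr(BB^T)^{-1}+\frac{1+\|(BB^T)^{-1}Bz\|^2}{\|x\|^2+Y}.
\]
Here $Y\sim\chi^2_p$ is the squared distance from $z$ to the row space of
$B$, and it is independent of the numerator. The first term and the
numerator have finite moments of order $11/10$, because each diagonal entry
of $(BB^T)^{-1}$ is the reciprocal of a $\chi^2_{p+1}$ variable. Since $Y$
has a bounded density, $\E_Y(\|x\|^2+Y)^{-11/10}\le C\|x\|^{-1/5}$. So
\eqref{eq:pair} is at most $C\,\E(1+\|x\|^{-1/5})^2<\infty$.
\end{proof}

\subsection{The signed cosine transform}

\begin{corollary}\label{cor:dct}
Fix $k\ge1$ and $p\ge2$. If $O=\mathsf C\,\Xi_1$, where $\mathsf C$ is the
orthonormal type-II DCT, then $D_n\asymp n^{-3/2}$.
\end{corollary}

\begin{proof}
We have $\delta_1=0$. Since $\mathsf C_{ia}^2\le2/n$, Khintchine's
inequality gives $\delta_j\le Cn^{-j/2}$, as in Step~3 above. By
\eqref{eq:w}, $\delta_2=|c_n|\,\|(I-\Pi_0)w'\|$, where
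$w'\coloneqq\Pi_\pm(\mathsf C^T)^{\otimes4}w$.

Index from zero. Then $\mathsf C_{0a}^2=1/n$, and
$\mathsf C_{ia}^2=[1+\cos(\pi i(2a+1)/n)]/n$ for $i\ge1$. Summing the
cosines gives
\[
 w'_{aabb}=\sum_i\mathsf C_{ia}^2\mathsf C_{ib}^2
 =\frac1n-\frac1{n^2}+\frac{\mathbf 1_{a=b}+\mathbf 1_{a+b=n-1}}{2n}.
\]
So $w'$ differs from $(n^{-1}-n^{-2})v$ in $O(n)$ entries, each by $O(1/n)$.
On the other hand, $w'$ is symmetric, so $\Pi_0w'$ is a multiple of $v$. For
$a\ne b$ the ratio $v_{aaaa}/v_{aabb}$ is $3$. For $w'$, at least $n-1$
entries $w'_{aaaa}$ equal $3/(2n)-n^{-2}$, and at least $n$ entries
$w'_{aabb}$ equal $1/n-n^{-2}$. Any multiple of $v$ thus differs from $w'$
by at least $c/n$ in at least $n-1$ entries. Therefore
$\|(I-\Pi_0)w'\|\asymp n^{-1/2}$ and $\Delta_5\asymp n^{-3/2}$. Apply
\eqref{eq:main} with $t=5$.
\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{Sharpness of the variance comparison.}
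For the mixture \eqref{eq:mixture}, the ratio of the two variances in
\eqref{eq:main-var} is $\theta^2$, while
$\|M\|_F^2/\ell=\theta^2+(1-\theta^2)\ell/n$. For each $\theta>0$, the bound
is thus asymptotically an equality as $\ell/n\to0$. The earlier factor
$2\rho_n$ tends to $2\theta$.

\paragraph{Can the bounds meet for $p=2,3$?}
They meet when $\delta_t$ is small enough, as for the signed transforms. In
general, the orders of the $\delta_j$ do not determine $D_n$. By
\eqref{eq:tensor} and \eqref{eq:overlap}, coordinate sampling and sampling
from $n/\ell$ blocks both have $\delta_1=0$ and $\delta_j\asymp n^{-1/2}$
for $j\ge2$. For $t\ge2$, the first attains the lower bound in
\eqref{eq:main} and the second attains the upper bound.

\paragraph{Other input laws and growing width.}
As in \cite[Corollary~1.2]{yang}, the upper bounds in (ii) and (iii) persist
when the law of $V$ has a bounded density with respect to Haar measure. The
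lower bounds persist when that density is bounded away from zero. Part (i)
is explicit in $\ell$. We have not tracked the dependence of the other
constants on $k$ and $p$, and we make no claim about sharp rates when the
width grows with $n$.

\end{document}
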